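# Topological Expressivity of ReLU Neural Networks from a Single Distance Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ergen and Grillo proved that all Betti numbers of the decision region of a ReLU neural network can simultaneously be exponential in its depth. Their theorem gives exact values for each admissible architecture. We present a short proof with the same architectures, the same Betti numbers and the same bound on the weights. Our decision region is a finite union of level sets of one function, a weighted $\ell_1$-distance to a grid. The level alone determines the dimension of the holes, and each level set has an explicit parametrization, so no induction on the dimension is needed. We also give short proofs that the lower bound survives small perturbations and that Betti numbers are polynomially bounded at fixed depth.

## 1 Introduction

The architecture of a neural network limits the classification problems it can solve. One way to quantify this limit is to ask how many components and holes a decision region can have, that is, how large its Betti numbers can be. For ReLU networks, Ergen and Grillo (2024) showed that the answer is polynomial in the size at fixed depth, and exponential if the depth may grow. The purpose of this paper is to make the proof of their theorem short enough to check in one sitting.

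Let $\sigma(t)=\max\{0,t\}$, applied to vectors coordinatewise. A *ReLU neural network of architecture* $(d,n_1,\dots,n_L,1)$ computes
$$F=T_{L+1}\circ\sigma\circ T_L\circ\dots\circ\sigma\circ T_1,$$
where $T_\ell\colon\mathbb R^{n_{\ell-1}}\to\mathbb R^{n_\ell}$ is affine, $n_0=d$ and $n_{L+1}=1$. Its *weights* are all coefficients of the $T_\ell$, biases included, and its *size* is $n_1+\dots+n_L$. We write $\beta_k(X)$ for the rank of the $k$-th singular homology group of a space $X$.

**Definition 1** (Ergen and Grillo, 2024). For $F\colon\mathbb R^d\to\mathbb R$, put $\beta_k(F)=\beta_k(\{x\in\mathbb R^d: F(x)\le0\})$. The numbers $\beta_0(F),\dots,\beta_{d-1}(F)$ form the *topological expressivity* of $F$.

### 1.1 Main Results

Our contribution is a new proof of the exact lower bound of Ergen and Grillo, stated below as Theorem 7. The theorem has the following asymptotic consequence.

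**Corollary 2.** *Fix $d\ge2$. Suppose that $n_L\ge4d$ and $M=\prod_{\ell=1}^{L-1}2\lfloor n_\ell/(2d)\rfloor\ge4$. Then some network $F$ of architecture $(d,n_1,\dots,n_L,1)$ satisfies*

1. $\beta_0(F)\in\Omega(M^dn_L)$,
2. $\beta_k(F)\in\Omega(M^{k+1}n_L)$ *for* $0<k<d$.

*In particular, size $O(\log v)$ suffices to make all these Betti numbers at least $v$.*

The proof of the theorem consists of two identities for functions of one variable, one parametrization of a level set, and a count of neurons. Lowering the output bias gives the same Betti numbers for the open decision region (Corollary 9), and the lower bound then holds on an open set of parameters (Proposition 10).

To make the separation between shallow and deep networks self-contained, we include an upper bound (Proposition 11). It implies the following.

**Corollary 3.** *For fixed $d$ and $L$, every network $F$ of architecture $(d,n_1,\dots,n_L,1)$ satisfies $\beta_k(F)\in O\big((n_1\cdots n_L)^d\big)$ for all $k$.*

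Ergen and Grillo obtain the exponent $d$ for $k\in\{0,d-1\}$ and the exponent $d^2$ for the values of $k$ in between.

### 1.2 Related Work

#### 1.2.1 Topology and Neural Networks

Bianchini and Scarselli (2014) introduced Betti numbers as a way to compare shallow and deep classifiers. Guss and Salakhutdinov (2018) and Naitzat et al. (2020) studied them experimentally. More recently, Gharesifard (2026) gave upper bounds for a class of smooth activations, and Beshkov (2026) prescribed the Betti numbers of the image of a ReLU network.

The closest work is the original proof of Ergen and Grillo (2024), the only earlier proof of Theorem 7 that we know of. From it we take the plan of folding first and cutting in the last hidden layer. We also take their grid of "cutting points" and the picture of concentric $\ell_1$-shells around these points, halved at the boundary of the cube.

The difference lies in how holes of different dimensions arise. Their proof builds $d-1$ cutting maps, one for each dimension, and determines their signs by a case analysis. It then shows that their supports are disjoint, that folding commutes with projections, and that the pieces fit together by induction on the dimension. A final step passes from the open sublevel set to the closed one. Here Lemma 6 replaces all of these steps. Our pieces are disjoint because they are different level sets of the same function, and they are closed from the start.

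#### 1.2.2 Expressivity of ReLU Neural Networks

Composing sawtooth maps to fold the input is an idea of Montúfar et al. (2014); see also Telgarsky (2015). We write the sawtooth as a distance function, which makes its composition rule a short identity valid on the whole real line.

Our upper bound counts the cells of the canonical polyhedral complex of Grigsby and Lindsey (2022) through their sign patterns (cf. Masden, 2022). Ergen and Grillo also count cells, but do so through the bound of Serra et al. (2018) on linear regions. The retraction in Section 3 is a standard device of piecewise linear topology. Grigsby et al. (2022) study such deformations of sublevel sets of networks in general.

### 1.3 Notation and Definitions

We number coordinates from zero, so $x=(x_0,\dots,x_{d-1})$. For a finite nonempty set $R\subset\mathbb R$, let $\operatorname{dist}(t,R)=\min_{r\in R}|t-r|$. For even $m\ge2$, let
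$$O_m=\{1,3,\dots,m-1\},\qquad E_m=\{0,2,\dots,m\}.$$
We denote the $k$-sphere by $S^k$ and a closed hemisphere, which is contractible, by $S^k_+$. By radial projection, the unit sphere of any norm on $\mathbb R^{k+1}$ can serve as $S^k$.

Theorem 7 needs only the following facts about homology (Hatcher, 2002, Chapter 2). Betti numbers are homotopy invariant and additive over disjoint unions. A point has only $\beta_0=1$. For $k\ge1$, the only nonzero Betti numbers of $S^k$ are $\beta_0=\beta_k=1$.

The next three sections give the construction and the statements. Complete proofs are in the appendix.

## 2 Lower Bound

Fix $d,L\ge2$ and an architecture with $n_\ell\ge2d$ for $1\le\ell\le L$. Put
$$m_\ell=2\left\lfloor\frac{n_\ell}{2d}\right\rfloor,\qquad M=m_1\cdots m_{L-1},\qquad N=\frac M2 .$$

Every hidden layer is built from the same block: the distance to $p$ points on a line costs $2p$ neurons.

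**Lemma 4.** *Let $R\subset\mathbb R$ have $p\ge1$ elements. Let $b_1<\dots<b_{2p-1}$ be these elements together with the midpoints of consecutive ones. Then, for all $t\in\mathbb R$,*
$$\operatorname{dist}(t,R)=\sigma(b_1-t)+\sigma(t-b_1)+2\sum_{i=2}^{2p-1}(-1)^{i-1}\sigma(t-b_i).$$

In particular, for even $m$ the folding map
$$h_m(t)=\operatorname{dist}(mt,O_m)$$
costs $m$ neurons. Composition multiplies the numbers of folds.

**Lemma 5.** *For even $m,n\ge2$, we have $h_n\circ h_m=h_{mn}$ on $\mathbb R$.*

Thus $L-1$ hidden layers can apply $h:=h_M$ to every coordinate. Directly from its definition, $h$ is nonnegative and satisfies
$$h(t)\le1\iff t\in[0,1],\qquad\qquad 1-h(t)=\operatorname{dist}(Mt,E_M)\quad\text{for }t\in[0,1].\tag{1}$$

We now add up the folded coordinates with rapidly decreasing coefficients:
$$g(x)=\big(1-h(x_0)\big)+\sum_{j=1}^{d-1}3^{-j}h(x_j).$$
On the unit cube, $g$ is a weighted $\ell_1$-distance to the grid $\frac1M(E_M\times O_M^{d-1})$. Consider a level $r$ in one of the pairwise disjoint intervals
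$$I_k=\left(\tfrac12\,3^{-k},\,3^{-k}\right),\qquad 1\le k\le d-1.$$
Such a level is smaller than each of the coefficients $1,3^{-1},\dots,3^{-k}$, but larger than the sum of all later ones. Hence the equation $g(x)=r$ leaves $x_{k+1},\dots,x_{d-1}$ free and places $(x_0,\dots,x_k)$ on a small $k$-sphere around a grid point.

**Lemma 6.** *For $r\in I_k$, the level set $Y_r=\{x\in[0,1]^d:g(x)=r\}$ is homeomorphic to the disjoint union of*

- *$N^k(N-1)$ copies of $S^k\times[0,1]^{d-1-k}$, and*
- *$2N^k$ copies of $S^k_+\times[0,1]^{d-1-k}$.*

The last hidden layer only has to select levels and discard the outside of the cube. For a finite nonempty set $R\subset I_1\cup\dots\cup I_{d-1}$, define
$$F(x)=\operatorname{dist}\big(g(x),R\big)+\sum_{j\ne1}\sigma\big(h(x_j)-1\big).\tag{2}$$
This function is nonnegative, and we will check that its zero set is $\bigcup_{r\in R}Y_r$. The term for $j=1$ is not needed for this, which saves a neuron. Taking $\lceil w_k/2\rceil$ levels from $I_k$ gives the theorem.

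**Theorem 7** (Ergen and Grillo, 2024). *Let $d,L\ge2$, let $n_1,\dots,n_L\ge2d$, and let $w_1,\dots,w_{d-1}\in\mathbb N$ satisfy $\sum_{k=1}^{d-1}(w_k+2)=n_L$. Put $M=\prod_{\ell=1}^{L-1}2\lfloor n_\ell/(2d)\rfloor$. Then some network $F$ of architecture $(d,n_1,\dots,n_L,1)$, with all weights of absolute value at most $\max_\ell 2n_\ell/d$, satisfies*

$$\text{(i)}\qquad\beta_0(F)=\sum_{k=1}^{d-1}\left(\frac M2\right)^{k}\left(\frac M2+1\right)\left\lceil\frac{w_k}2\right\rceil,$$

$$\text{(ii)}\qquad\beta_k(F)=\left(\frac M2\right)^{k}\left(\frac M2-1\right)\left\lceil\frac{w_k}2\right\rceil\quad\text{for }0<k<d.$$

In the original statement some indices are shifted by one, so that the undefined numbers $w_0$ and $w_d$ appear. The formulas above are the ones that the original proof computes. The conditions $d,L\ge2$ are implicit there: for $d=1$ the condition on the $w_k$ cannot hold, and for $L=1$ formula (ii) would give negative values.

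**Proof of Corollary 2.** Choose the $w_k$ as equal as possible. With $q=\lfloor n_L/(d-1)\rfloor\ge4$, we have $w_k\ge q-2\ge q/2\ge n_L/(4d)$. Also $M/2-1\ge M/4$, so both bounds follow from Theorem 7. For the last claim take $n_1=\dots=n_{L-1}=2d$ and $n_L=4d$. Then $M=2^{L-1}$, while the size is $2d(L+1)$. ∎

## 3 Stability of the Construction

The decision region $X=F^{-1}(0)$ of the network (2) has dimension $d-1$. It can be thickened without changing its homotopy type.

**Lemma 8.** *There are a cube $K\supseteq\{F\le1\}$ and a number $\eta\in(0,1]$ such that, for $0<\varepsilon<\eta$, both $\{F<\varepsilon\}$ and $\{F\le\varepsilon\}$ deformation retract onto $X$.*

Fix $0<\varepsilon<\eta/2$. The network $F_\varepsilon=F-\varepsilon$ differs from $F$ only in its output bias, which is now $-\varepsilon$. We therefore also obtain the version of the theorem that Ergen and Grillo state for open sublevel sets.

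**Corollary 9.** *The network $F_\varepsilon$ satisfies all conclusions of Theorem 7, and the Betti numbers of $\{F_\varepsilon<0\}$ are also given by (i) and (ii).*

After a small perturbation, $X$ is still a retract of an open and closed part of the decision region. Its homology therefore persists.

**Proposition 10.** *For every network $G$ whose weights are sufficiently close to those of $F_\varepsilon$, and for every $k$, both $\{G\le0\}$ and $\{G\le0\}\cap[0,1]^d$ have $k$-th Betti number at least $\beta_k(F)$.*

## 4 Upper Bound

Inside any cube, the decision region of a network is a cell complex. A hidden layer of width $n$ multiplies the number of cells by at most $(2n+1)^d$, which leads to the following bound.

**Proposition 11.** *Every network $F$ of architecture $(d,n_1,\dots,n_L,1)$ satisfies*
$$\sum_k\beta_k(F)\le3^{d+1}\prod_{\ell=1}^L(2n_\ell+1)^d.$$

Corollary 3 follows at once. For fixed $d$, a network with a fixed number $L$ of hidden layers needs size $\Omega(v^{1/(dL)})$ to reach a Betti number $v$. By Corollary 2, a deep network needs only size $O(\log v)$.

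## 5 Conclusion, Limitations and Outlook

One weighted distance to a grid has level sets with holes of every dimension. The folding layers compute this distance, and the last hidden layer chooses the levels. This suffices for the exact Betti numbers of Ergen and Grillo.

We have not reproved their general criterion for a perturbation to preserve the homeomorphism type, or their binomial formula for the upper bound. Neither is needed for Theorem 7, for its robustness or for the depth separation. The bounds in Corollaries 2 and 3 do not match, and it would be interesting to know exactly which vectors of Betti numbers a given architecture can attain.

## Appendix A. Lower Bound

### A.1 Proof of Lemma 4

Both sides are continuous and vanish at $b_1$. On the successive intervals cut out by $b_1,\dots,b_{2p-1}$, both are affine with slopes $-1,+1,-1,\dots,+1$. ∎

### A.2 Proof of Lemma 5

Put $s=mnt$ and let $a$ be a point of $nO_m$ nearest to $s$. Then $nh_m(t)=|s-a|$, so
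$$h_n(h_m(t))=\operatorname{dist}(|s-a|,O_n)=\operatorname{dist}(s,\,a\pm O_n).$$
Since $a$ and $n$ are even, $a\pm O_n$ is the set of odd integers in $J=[a-n,a+n]\subseteq[0,mn]$. It remains to see that $J$ contains a point of $O_{mn}$ nearest to $s$. For $s\in[0,mn]$, this holds because $s\in J$ and $J$ has even endpoints. For $s<0$ we have $1\in J$, and for $s>mn$ we have $mn-1\in J$. ∎

### A.3 Proof of Lemma 6

Write $x=(y,z)$ with $y=(x_0,\dots,x_k)$ and $z=(x_{k+1},\dots,x_{d-1})$. On $\mathbb R^{k+1}$ consider the norm and the grid
$$\|y\|=M\sum_{j=0}^k3^{-j}|y_j|,\qquad C=\tfrac1M\big(E_M\times O_M^k\big).$$
The distance to a product set can be minimized coordinate by coordinate. So by (1), for $x\in[0,1]^d$ the equation $g(x)=r$ reads
$$\min_{c\in C}\|y-c\|=\rho(z),\qquad\text{where}\quad\rho(z)=r-\sum_{j=k+1}^{d-1}3^{-j}h(x_j).$$
The last sum lies between $0$ and $\frac123^{-k}$. Since $r\in I_k$, we get $0<\rho(z)<3^{-k}$ for all $z\in[0,1]^{d-1-k}$.

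Distinct points of $C$ are at distance at least $2\cdot3^{-k}$. A point of $C$ at distance $\rho(z)$ from $y$ is therefore the unique nearest one. Hence a point $(y,z)$ of the cube lies in $Y_r$ if and only if
$$y=c+\rho(z)u\quad\text{with }c\in C,\ \|u\|=1,$$
and then $c$ and $u$ are unique.

We next determine which points $y$ of this form lie in $[0,1]^{k+1}$. Each of them satisfies $|y_j-c_j|\le3^j\rho(z)/M<1/M$ for $0\le j\le k$. So $y_j\in[0,1]$ is automatic unless $c_j\in\{0,1\}$, which can only happen for $j=0$. For $c_0=0$ the condition is $u_0\ge0$, and for $c_0=1$ it is $u_0\le0$. Thus the set $\Sigma_c$ of admissible vectors $u$ does not depend on $z$. It is a closed hemisphere for the $2N^k$ points $c$ with $c_0\in\{0,1\}$, and the whole sphere for the other $N^k(N-1)$ points.

We have shown that
$$\bigsqcup_{c\in C}\Sigma_c\times[0,1]^{d-1-k}\longrightarrow Y_r,\qquad(c,u,z)\longmapsto\big(c+\rho(z)u,\ z\big)$$
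is a continuous bijection. Its domain is compact, so it is a homeomorphism. ∎

### A.4 Proof of Theorem 7

Let $R$ consist of $a_k=\lceil w_k/2\rceil$ points of $I_k$ for each $k$. It is nonempty because $n_L>2(d-1)$. Define $F$ by (2).

*Betti numbers.* All summands of (2) are nonnegative. By (1), $F(x)\le0$ holds if and only if $g(x)\in R$ and $x_j\in[0,1]$ for all $j\ne1$. In that case $1-h(x_0)\ge0$, so $h(x_1)/3\le g(x)<1/3$, and $x_1\in[0,1]$ as well. Therefore
$$\{x\in\mathbb R^d:F(x)\le0\}=\bigcup_{r\in R}Y_r,$$
a finite union of disjoint compact sets. By Lemma 6, each of the $a_k$ levels in $I_k$ contributes $N^k(N-1)+2N^k=N^k(N+1)$ to $\beta_0$. It contributes $N^k(N-1)$ to $\beta_k$ and nothing to the other Betti numbers. This gives (i) and (ii).

*Architecture.* For $\ell<L$, hidden layer $\ell$ applies $h_{m_\ell}$ to each of the $d$ current coordinates. By Lemma 4 this takes $dm_\ell\le n_\ell$ neurons, and the linear combination in that lemma is absorbed into the next affine map. By Lemma 5, all $h(x_j)$, and hence $g(x)$, are affine functions of the output of layer $L-1$. By Lemma 4 again, (2) requires
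$$2|R|+(d-1)=\sum_{k=1}^{d-1}(2a_k+1)\le\sum_{k=1}^{d-1}(w_k+2)=n_L$$
neurons in layer $L$. Unused neurons receive zero weights.

*Weights.* A neuron in layer $\ell<L$ has the form $\sigma(\pm(m_\ell t-i))$ with $0<i<m_\ell$. Here $t$ is an input coordinate or a combination of neurons of the previous layer with coefficients in $\{1,\pm2\}$. Its weights thus have absolute value at most $2m_\ell\le2n_\ell/d$. The neurons in layer $L$ are $\sigma(\pm(g(x)-b_i))$ with $0<b_i<1$, and $\sigma(h(x_j)-1)$. Their weights, like those of the output, have absolute value at most $2\le 2n_L/d$. ∎

## Appendix B. Stability

### B.1 Proof of Lemma 8

On $\{F\le1\}$, formula (2) bounds $g(x)$ and all $h(x_j)$ with $j\ne1$. It therefore also bounds $h(x_1)$, and hence $x$. Let $K$ be a closed cube containing this set. Like every continuous piecewise linear function on a cube, $F$ is affine on the simplices of some finite triangulation of $K$ (Rourke and Sanderson, 1972, Chapter 2). Let $\eta$ be the minimum of $1$ and the positive values of $F$ at vertices.

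Write a point with $F(x)<\eta$ in barycentric coordinates as $x=\sum_v\lambda_vv$. Since $F(x)=\sum_v\lambda_vF(v)$, some vertex with $F(v)=0$ has $\lambda_v>0$. Hence
$$\pi(x)=\frac{\sum_{F(v)=0}\lambda_vv}{\sum_{F(v)=0}\lambda_v}$$
defines a continuous map $\{F<\eta\}\to X$. It fixes $X$ because $F\ge0$. The points $x$ and $\pi(x)$ lie in a common simplex, so
$$F\big((1-s)x+s\pi(x)\big)=(1-s)F(x)\qquad\text{for }0\le s\le1.$$
This straight-line homotopy therefore preserves both $\{F<\varepsilon\}$ and $\{F\le\varepsilon\}$, and it retracts them onto $X$. ∎

### B.2 Proof of Proposition 10

The output of a network is jointly continuous in the weights and the input, and $K$ is compact. So $|G-F_\varepsilon|<\varepsilon$ on $K$ whenever the weights are close enough. Then $G<0$ on $X$ and $G>0$ on $\{F=2\varepsilon\}$.

Let $Z$ be either of the two sets in the statement. The set
$$Z'=Z\cap\{F<2\varepsilon\}=Z\cap\{F\le2\varepsilon\}$$
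is open and closed in $Z$, so $H_k(Z')\to H_k(Z)$ is injective. Moreover, $Z'$ contains $X$ and $\pi$ retracts $Z'$ onto $X$, so $H_k(X)\to H_k(Z')$ is injective. Hence $\beta_k(Z)\ge\beta_k(X)=\beta_k(F)$. ∎

## Appendix C. Upper Bound

### C.1 Proof of Proposition 11

We first recall that $n$ affine functions on $\mathbb R^d$ realize at most $(2n+1)^d$ sign patterns in $\{-,0,+\}^n$. This is clear if $n=0$ or $d=0$. The points with a given pattern for the first $n-1$ functions form a convex class. The last function splits such a class only if its zero set is a hyperplane meeting the class, and then into at most three parts. Applying induction to $\mathbb R^d$ and to this hyperplane bounds the number of patterns by
$$(2n-1)^d+2(2n-1)^{d-1}\le(2n+1)^d.$$

Now let $Q$ be a closed cube, and start with the complex of its $3^d$ faces. For $\ell=1,\dots,L$ in turn, subdivide all cells according to the signs of the $n_\ell$ pre-activations of layer $\ell$. These functions are continuous on $Q$ and affine on each current cell. The result is therefore again a complex of polytopes, with at most $(2n_\ell+1)^d$ times as many cells. A last subdivision by the sign of $F$ at most triples the number of cells and makes $Q\cap\{F\le0\}$ a subcomplex. By cellular homology, the sum of its Betti numbers is at most its number of cells, and so at most $3^{d+1}\prod_\ell(2n_\ell+1)^d$.

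Finally, any finite family of independent homology classes of $\{F\le0\}$ is represented by cycles lying in some cube $Q$. These cycles are also independent in the homology of $Q\cap\{F\le0\}$. The same bound therefore holds for $\{F\le0\}$. ∎
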